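# Surplus Topics Can Reduce the Bayesian Generalization Error in Latent Dirichlet Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian generalization error and the marginal likelihood of latent Dirichlet allocation (LDA) are governed by its learning coefficient. Hayashi gave a formula for this coefficient when the true factors have full rank. The formula never decreases as topics are added. We show that this property fails without the rank assumption, even for strictly positive factors, and we determine how badly. Beyond the true number of topics $H_0$, the coefficient can follow any finite pattern of rises and falls. Surplus topics can divide it by a factor of order $H_0$, and this order is optimal. The worst-case position of its first minimum is exactly the largest number of vertices of a polytope with $H_0$ facets. For example, the marginal likelihood can select 4290 topics for a truth that has 20. Overcounting of this size occurs under every symmetric Dirichlet prior.

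## 1. Introduction

Latent Dirichlet allocation (LDA) [3] describes the word distribution of each document as a mixture of shared topics. Its user must choose the number of topics $H$, and a common choice maximizes the marginal likelihood [10]. The usual justification is that, among the models containing the true distribution, the marginal likelihood prefers the smallest.

LDA is a singular model, so this justification cannot rest on counting parameters. In Watanabe's theory [15], the generalization error $G_n$ and the free energy $F_n$ at sample size $n$ satisfy

$$\mathbb E[G_n]=\frac{\lambda_H}{n}+o\Big(\frac1n\Big),\qquad F_n=nS_n+\lambda_H\log n+O_p(\log\log n).\tag{1}$$

Here $S_n$ is the empirical entropy, and the learning coefficient $\lambda_H$ is a real log canonical threshold (RLCT). Whether surplus topics are penalized is therefore a question about the sequence $(\lambda_H)$.

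Aoyagi and Watanabe [1] found the RLCT of unconstrained matrix factorization. Hayashi and Watanabe [13] bounded that of LDA from above. Hayashi [11] then derived an exact formula by reduction to [1], assuming true factors of full rank. His formula has been used to choose $H$ through the singular Bayesian information criterion (sBIC) [4, 7].

For non-negative matrix factorization, Hayashi, Maeda and Esaki [12] recently treated strictly positive factors of arbitrary rank. At the true inner dimension they expressed the local RLCT through the ranks of the factors. For larger inner dimensions they proved an upper bound that grows linearly. These results leave open whether the actual coefficient can decrease.

In this paper we show that it can, and we give sharp limits on the position and the depth of the decrease. The cause is a trade-off between the number of topics and the dimension that they span. One end of this trade-off is the restricted non-negative rank of Gillis and Glineur [9], whose geometric viewpoint we use. Prescribed patterns of rises and falls were previously constructed for linear regression by Chen, Min, Belkin and Karbasi [5], through a different mechanism.

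Section 2 gives the Bayesian framework and Section 3 states the Main Theorem. Section 4 works out an example, and Section 5 discusses the result. The proofs are in the Appendix.

## 2. Framework of Bayesian Inference in LDA

A matrix is *stochastic* if its columns are probability vectors, and *positive* if all its entries are strictly positive. We write $\Delta_M$ for the probability simplex in $\mathbb R^M$, $\mathbf 1$ for an all-ones vector, and $\operatorname{col}$ for column space. The symbols $\lesssim$ and $\gtrsim$ denote inequalities up to a constant factor as $\varepsilon\to0$.

There are $M$ words and $N$ documents. The *truth* is a positive stochastic $M\times N$ matrix $P$. Each of $n$ independent observations picks a document $j$ from a fixed positive distribution and then a word from column $j$ of $P$.

The model with $H$ topics replaces $P$ by $AB$, where $A$ and $B$ are stochastic of sizes $M\times H$ and $H\times N$. The columns of $A$ are the *topics*. The set $W_H$ of such pairs has dimension $(M-1)H+(H-1)N$. Except in Theorem 3.2, the prior $\varphi$ is smooth and positive on $W_H$. The marginal likelihood is $Z_n(H)$, and $F_n=-\log Z_n(H)$.

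Because $P$ is positive, the Kullback–Leibler divergence is comparable to $\|AB-P\|^2$ near its zeros. The volume characterization of the RLCT [15, Section 7.1] gives

$$2\lambda_H=\lim_{\varepsilon\to0}\frac{\log V_H(\varepsilon)}{\log\varepsilon},\qquad V_H(\varepsilon)=\int_{\|AB-P\|\le\varepsilon}\varphi(A,B)\,dA\,dB.\tag{2}$$

The volume controls the free energy for any prior. Indeed, the empirical word frequencies are $P+O_p(n^{-1/2})$. By Pinsker's inequality, the log-likelihood ratio of $P$ against $AB$ is uniformly at least $cn\|AB-P\|^2-O_p(1)$ for some $c>0$. It is uniformly $O_p(1)$ where $\|AB-P\|\le n^{-1/2}$. Hence

$$\begin{aligned}V_H(\varepsilon)\lesssim\varepsilon^a&\ \Longrightarrow\ F_n-nS_n\ge\tfrac a2\log n-O_p(1),\\ V_H(\varepsilon)\gtrsim\varepsilon^a&\ \Longrightarrow\ F_n-nS_n\le\tfrac a2\log n+O_p(1).\end{aligned}\tag{3}$$

Suppose that finitely many values of $H$ are compared and that at least one of the models contains the truth. With probability tending to one, the marginal likelihood then selects a model that contains the truth and has the least $\lambda_H$ among those that do.

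## 3. Main Theorem

**Definition 3.1 (Interior truth).** A *factorization* of $P$ with $H$ topics is a pair $(A,B)\in W_H$ with $AB=P$. The *true number of topics* $H_0$ is the least $H$ for which one exists. The truth is *interior* if it has a factorization with $H_0$ topics in which both factors are positive. We put $\rho=\operatorname{rank}P$.

Thus $H_0$ is the non-negative rank of $P$, and $\rho\le H_0\le\min(M,N)$. Interiority is the assumption made in [12]. The full-rank assumption of [11] says that $\rho=H_0$.

**Definition 3.2 (Hayashi's value).** For integers $\rho\le s\le\min(M,H)$, put

$$c_H(s)=(s-1)N+(M-s)(H+\rho-s),\qquad \lambda_H^\circ=\tfrac12\min_s c_H(s).$$

Carrying out the minimization gives the case-by-case formula of [11], whose parameter $r$ is $\rho-1$. The value $\lambda_H^\circ$ is defined for every truth and is non-decreasing in $H$.

**Definition 3.3 (Vertex number).** Let $U(h)$ be the largest number of vertices of a polytope, of any dimension, with at most $h$ facets.

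McMullen's upper bound theorem [14], which is attained by duals of cyclic polytopes, gives for $h\ge3$

$$U(h)=\max_{2\le d<h}\left\{\binom{h-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{h-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}\right\}.$$

By Stirling's formula, $U(h)=\Theta(\tau^h/\sqrt h)$ with $\tau=(1+\sqrt5)/2$. Taking pyramids shows that $U$ is strictly increasing. Some values are as follows.

| $h$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 20 |
|---|---|---|---|---|---|---|---|---|
| $U(h)$ | 4 | 6 | 9 | 14 | 20 | 30 | 50 | 4290 |

**Theorem 3.1 (Main Theorem).**

1. **Shape.** Let $d_0\ge d_1\ge\dots\ge d_k\ge0$ be integers. There is an $H_0$ such that, for all sufficiently large $N$, some interior truth with $M=H_0+1$ and $\rho=H_0-d_0$ satisfies
$$2\lambda_{H_0+i}=(\rho+d_i-1)N+(M-\rho-d_i)(H_0+i-d_i)\qquad(0\le i\le k).$$
This sequence falls strictly where $d_i$ falls and rises strictly elsewhere. In particular, every finite pattern of rises and falls occurs.

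2. **Position of the minimum.**

   (a) Every interior truth has $\lambda_H=\lambda_H^\circ$ for all $H\ge U(H_0)$. The minimum of $\lambda_H$ over $H\ge H_0$ is attained at some $H\le U(H_0)$. No larger $H$ attains it unless it equals $(M-1)N/2$, the coefficient of the saturated model.

   (b) For every $H_0\ge5$ there is an interior truth for which $H=U(H_0)$ is the only minimizer. For this truth, $\lambda_H>\lambda_H^\circ$ whenever $H_0\le H<U(H_0)$.

3. **Depth of the minimum.** Every interior truth with $H_0\ge5$ satisfies
$$\frac{\lambda_{H_0}}{\min_{H\ge H_0}\lambda_H}\le\frac{H_0}2.$$
There are an absolute constant $c>0$ and interior truths with arbitrarily large $H_0$ for which this ratio is at least $cH_0$.

Sparse priors do not prevent the overcounting in part 2(b).

**Theorem 3.2 (Dirichlet priors).** Fix $\alpha,\beta>0$. Give the columns of $B$ and of $A$ independent symmetric Dirichlet priors with parameters $\alpha$ and $\beta$, respectively. For every $H_0\ge5$ there is an interior truth such that, for every $H<U(H_0)$,

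$$Z_n(H)/Z_n(U(H_0))\to0\quad\text{in probability}.$$

*Sketch of Proof.* If the topics span dimension $s$, the data fix $s-1$ coordinates of each document's topic proportions. This contributes $(s-1)N/2$ to the learning coefficient. When $N$ is large, the dominant quantity is therefore

$$D(H)=\min\{\operatorname{rank}A:(A,B)\in W_H,\ AB=P\},\tag{4}$$

which can fall as $H$ grows. For part 1 we construct matrices with $D(H_0+i)=\rho+d_i$ from linked even cycles. For part 2 we show that $U(H_0)$ topics always suffice to reach $D(H)=\rho$, and that this many can be necessary. Part 3 uses regular polygons. ∎

## 4. Example

The smallest case is $H_0=5$. Take $N=60$ documents, ten copies of each column of

$$\frac1{20}\begin{pmatrix}8&8&1&1&1&1\\1&1&8&8&1&1\\1&1&1&1&8&8\\8&2&8&2&8&2\\2&8&2&8&2&8\end{pmatrix}.$$

The rank is 4, and every probability vector $x$ in the column space satisfies $x_1+x_2+x_3=x_4+x_5=1/2$.

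Consider a factorization with $\operatorname{rank}A=4$, so that all topics lie in this space. For each pair $i\in\{1,2,3\}$, $j\in\{4,5\}$, some document has $x_i+x_j=4/5$. Some topic must then have $x_i+x_j\ge4/5$, and hence $x_i,x_j>1/4$. No topic does this for two pairs, so six topics are needed.

It follows that $H_0=5$ and $D(5)=5$. A positive stochastic $A$ close to the identity, with $B=A^{-1}P$, shows that the truth is interior. Lemmas A.1 and A.2 below give $2\lambda_5=4N$. Part 2(a) gives $2\lambda_H=\min(3N+H,4N)$ for $H\ge6$.

| $H$ | 5 | 6 | 7 | 8 | 60 |
|---|---|---|---|---|---|
| $\lambda_H^\circ$ | 92.5 | 93 | 93.5 | 94 | 120 |
| $\lambda_H$ | 120 | 93 | 93.5 | 94 | 120 |

Five topics represent the truth exactly, yet the Bayes factor in favour of six is $n^{27+o_p(1)}$.

## 5. Discussion and Conclusion

Part 2 determines how far the formula of [11] extends to interior truths of arbitrary rank. It holds for all of them from $U(H_0)$ topics onward, and a single truth can violate it at every smaller $H\ge H_0$. For $H_0\le4$ the rank assumption can therefore be dropped. In general, part 1 shows that no monotone formula can replace it.

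The truths that we construct have $\rho<H_0$, so they form a null set in $W_{H_0}$. This is unavoidable, because $\lambda_H=\lambda_H^\circ$ for interior truths with $\rho=H_0$. It also means that our results do not contradict the consistency theory of sBIC, which uses generic learning coefficients [7].

Among truths of a given rank, however, the examples of the Main Theorem are stable. A nearby matrix of the same rank has the form $TPT'$ with $T,T'$ near the identities, so positive factorizations persist after rescaling. By compactness, $D(H)$ cannot drop. The effect arises when the documents vary in fewer dimensions than the smallest set of topics spans. The marginal likelihood then pays for extra topics in order to save a dimension in every document.

All our statements concern $n\to\infty$ with $M$ and $N$ fixed. We have not determined the multiplicity of the RLCT, the best constant in part 3, or whether the upper bound $U(H_0)$ holds for all Dirichlet priors.

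## Appendix A. Proof of Main Theorem

We first bound $\lambda_H$ in terms of the ranks of factorizations. Next we turn matrices with zeros into interior truths. We then prove the three parts in order.

Two operations recur. *Splitting* a topic duplicates a column of $A$ and shares the corresponding row of $B$ equally between the copies. It raises $H$ by one and preserves positivity and both ranks. *Rescaling* by positive diagonal matrices makes positive factors stochastic without changing their ranks. We also use Sylvester's inequality,

$$\operatorname{rank}A+\operatorname{rank}B\le H+\rho.\tag{5}$$

### A.1. Bounds on the learning coefficient

The next two lemmas are counterparts, for LDA and all $H$, of the local analysis in [1, 12]. We need the theorem of Aoyagi and Watanabe [1] for true rank zero. It states that, for real matrices $X$ and $Y$ of sizes $p\times q$ and $q\times l$ in a bounded neighbourhood of the origin,

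$$\operatorname{Vol}\{\|XY\|\le\varepsilon\}=\varepsilon^{e+o(1)},\qquad e=\min_{0\le u\le\min(p,q)}\{ul+(p-u)(q-u)\}.\tag{6}$$

If one of the sizes is zero, this holds trivially with $e=0$.

**Lemma A.1.** For $H\ge H_0$,
$$2\lambda_H\ge\min\{c_H(s):D(H)\le s\le\min(M,H)\}.$$
In particular, $\lambda_H\ge\lambda_H^\circ$.

*Proof.* By compactness, it suffices to bound the contribution to $V_H(\varepsilon)$ from a small neighbourhood of one factorization $(A^*,B^*)$. Put $a=\operatorname{rank}A^*\ge D(H)$.

Drop the non-negativity constraints. Let $\Lambda$ and $\Gamma$ be diagonal matrices near the identities, of sizes $H$ and $N$. The map

$$(A,B,\Lambda,\Gamma)\mapsto(A\Lambda,\ \Lambda^{-1}B\Gamma)$$

is a local diffeomorphism onto pairs with unconstrained column sums. Restricting $\Gamma$ to $I+O(\varepsilon)$ shows that our contribution is $\lesssim\varepsilon^{-N}\widetilde V$. Here $\widetilde V$ is the volume of unconstrained pairs near $(A^*,B^*)$ with $AB-P=O(\varepsilon)$.

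Choose bases in which $P=\operatorname{diag}(I_\rho,0)$ and $\operatorname{col}A^*$ is spanned by the first $a$ basis vectors. The first $a$ rows $A_1$ of $A$ have full row rank near $A^*$. Choose a smooth invertible $T=T(A_1)$ with $A_1T=(I_a\ \ 0)$, and write

$$AT=\begin{pmatrix}I_a&0\\X_1&X_2\end{pmatrix},\qquad T^{-1}B=\begin{pmatrix}B_1\\B_2\end{pmatrix}.$$

Then $(A_1,X_1,X_2,B_1,B_2)$ are local coordinates. Let $P_1$ be the first $a$ rows of $P$ and $X_1'$ the first $\rho$ columns of $X_1$. Write $B_2=(Y'\ \ Y)$, where $Y'$ has $\rho$ columns. The condition $AB-P=O(\varepsilon)$ implies

$$B_1=P_1+O(\varepsilon),\qquad X_1'=-X_2Y'+O(\varepsilon),\qquad X_2Y=O(\varepsilon).$$

The first two conditions contribute $aN+(M-a)\rho$ to the exponent. Apply (6) to the third with $(p,q,l)=(M-a,H-a,N-\rho)$. With $s=a+u$, the total is

$$aN+(M-a)\rho+u(N-\rho)+(M-s)(H-s)=c_H(s)+N.$$

Minimizing over $u$ and subtracting $N$ proves the lemma. ∎

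**Lemma A.2.** Let $\rho\le s\le\min(M,H)$. Suppose that $P$ has a positive factorization with $H$ topics such that $\operatorname{rank}A\le s$ and $\operatorname{rank}B\le H+\rho-s$. Then $V_H(\varepsilon)\gtrsim\varepsilon^{c_H(s)}$, and so $2\lambda_H\le c_H(s)$.

By (5), if either rank condition holds with equality, the other is automatic.

*Proof.* We first arrange that $\operatorname{rank}A=s$. If $\operatorname{rank}A<s$, then

$$\dim(\ker A\cap\operatorname{col}B)=\operatorname{rank}B-\rho\le H-s<\dim\ker A.$$

So there are $v\in\ker A$ and $y$ with $y^\top B=0$ and $y^\top v\ne0$. The space $\operatorname{col}A$ is proper and contains a vector of sum one, so some $u\notin\operatorname{col}A$ has $\mathbf 1^\top u=0$. For small $\delta>0$, the pair $(A+\delta uy^\top,B)$ is a positive factorization whose first factor has column space $\operatorname{col}A+\mathbb Ru$. Repeat until the rank is $s$.

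Nearby factorizations can now be chosen in three smooth steps:

- an $s$-dimensional subspace $E\supset\operatorname{col}P$, with $(s-\rho)(M-s)$ parameters;
- $H$ topics of sum one spanning $E$, with $(s-1)H$ parameters;
- a solution $B$ of $AB=P$, with $(H-s)N$ parameters.

The columns of $B$ automatically sum to one, and $A$ determines $E$. We obtain a submanifold of the interior of $W_H$ on which $AB=P$. Subtracting its dimension from $\dim W_H$ gives codimension $c_H(s)$. A tube around it of radius proportional to $\varepsilon$ gives the bound. ∎

If the truth is interior and $\rho=H_0$, splitting true topics makes Lemma A.2 applicable for every $s$. This recovers $\lambda_H=\lambda_H^\circ$ in that case.

### A.2. From matrices with zeros to interior truths

Define $D_R$ by (4) for any stochastic matrix $R$, with the value $\infty$ if there is no factorization.

**Lemma A.3.** Let $R$ be a stochastic $M\times N_0$ matrix with no zero row, rank $\rho$ and non-negative rank $h$. Let $H_1\ge h$, $N\ge N_0$ and $N>MH_1$. Then there is an interior $M\times N$ truth of rank $\rho$, with $H_0=h$, such that

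$$2\lambda_H=c_H(D_R(H))\qquad(h\le H\le H_1).$$

For $H$ and $H'$ in this range, $D_R(H')<D_R(H)$ implies $\lambda_{H'}<\lambda_H$.

*Proof.* The mean $\bar p$ of the columns of $R$ is positive. For $0<\eta<1$, put

$$R_\eta=(1-\eta)R+\eta\bar p\mathbf 1^\top.$$

This is the image of $R$ under the invertible matrix $(1-\eta)I+\eta\bar p\mathbf 1^\top$, so it has rank $\rho$. Each set $\{AB:(A,B)\in W_H,\ \operatorname{rank}A\le s\}$ is compact. Hence, for small $\eta$, we have $D_{R_\eta}(H)\ge D_R(H)$ for all $H\le H_1$.

Conversely, let $R=AB$ with $H$ topics and $\operatorname{rank}A=D_R(H)$. By deleting unused topics and splitting used ones, we may assume that $B$ has no zero row. The mean $\bar b$ of its columns is then positive, and $A\bar b=\bar p$. Take $\theta\in(0,1)$ with $(1-\theta)^2=1-\eta$. Then

$$R_\eta=\big((1-\theta)A+\theta\bar p\mathbf 1^\top\big)\big((1-\theta)B+\theta\bar b\mathbf 1^\top\big)$$

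is a positive factorization whose first factor has rank $D_R(H)$.

Obtain $P$ by repeating columns of $R_\eta$ until there are $N$. This changes none of the above properties. Since $N>MH_1$,

$$c_H(s+1)-c_H(s)=N-M-H-\rho+2s+1>0.$$

Lemmas A.1 and A.2 therefore give the stated equality. The last assertion follows from $(s-1)N\le c_H(s)<sN$. ∎

### A.3. Proof of part 1

We use even cycles, of which the 4-cycle gives the standard example of non-negative rank exceeding rank [6].

**Construction.** Take disjoint cycles $C_1,\dots,C_{d_0}$ and $C'_0,\dots,C'_k$, each with vertices numbered $0,\dots,2k+3$. Their $h=(d_0+k+1)(2k+4)$ vertices are the words. The documents are the uniform distributions on the following sets:

- each of the $h$ edges of the cycles;
- for $0\le i\le k$, the *link* $L_i$, consisting of vertex number $i$ in each of $C'_i,C_1,\dots,C_{d_i}$.

Two different documents share at most one word. Let $R$ be the resulting matrix.

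**Rank.** The edges of an even cycle span the vectors on that cycle whose alternating sum is zero. Modulo all edges, the unit vectors of one cycle therefore agree up to sign, and the cycles give a basis of the quotient. The link $L_i$ expresses the class of $C'_i$ through those of $C_1,\dots,C_{d_i}$. Consequently the classes of $C_1,\dots,C_{d_0}$ form a basis of $\mathbb R^h/\operatorname{col}R$, and $\rho=h-d_0$.

**Lower bound on $D_R$.** Take a factorization with $H$ topics. Let $X$ be the set of words whose unit vectors are topics. A document not contained in $X$ uses a topic that has at least two words, all of them in that document. No other document can use this topic. Thus

$$H\ge|X|+\#\{\text{documents not contained in }X\}.$$

At most $|X|$ edges of the cycles lie inside $X$. Therefore

$$H\ge h+\#\{j:L_j\not\subset X\}.\tag{7}$$

Together with $R=IR$, this shows that the non-negative rank is $h$.

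Now let $H=h+i$ with $i\le k$. By (7), one of $L_0,\dots,L_i$ lies in $X$. Hence $X$ meets each of $C_1,\dots,C_{d_i}$. The space $\operatorname{col}A$ contains $\operatorname{col}R$ and a unit vector from each of these cycles, so $\operatorname{rank}A\ge\rho+d_i$.

**Upper bound on $D_R$.** Take as topics:

- all unit vectors of $C_1,\dots,C_{d_i}$ and of $C'_i,\dots,C'_k$;
- all edges of the other cycles;
- the links $L_0,\dots,L_{i-1}$.

There are $h+i$ of them. They generate every document, because $d_j\le d_i$ for $j\ge i$. Modulo $\operatorname{col}R$ they span exactly the classes of $C_1,\dots,C_{d_i}$. We conclude that

$$D_R(h+i)=\rho+d_i\qquad(0\le i\le k).$$

**Conclusion.** Replace one row of $R$ by two copies of half that row, so that $M=h+1$. This leaves $D_R$ unchanged: dividing a row of $A$ in this way preserves its rank, and adding two rows together cannot raise it.

Lemma A.3 with $H_1=h+k$ gives the formula and the strict falls. If $d_{i+1}=d_i$, the formula gives $2\lambda_{h+i+1}-2\lambda_{h+i}=M-\rho-d_i\ge1$. ∎

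### A.4. Proof of part 2

The next lemma follows the polytope-section argument of Gillis and Glineur [9], while keeping track of positivity.

**Lemma A.4.** Let $R=A_0B_0$ be a factorization with $h$ topics, and let $E$ be a subspace with $\operatorname{col}R\subset E\subset\operatorname{col}A_0$. Then $R$ has a factorization with at most $U(h)$ topics, all in $E$. If $A_0$ and $B_0$ are positive, it can be chosen positive and with topics spanning $E$.

*Proof.* The polytope $Q=\{y\in\Delta_h:A_0y\in E\}$ has at most $h$ facets. Let $Y$ be the matrix of its vertices. The columns of $B_0$ lie in $Q$, so $B_0=YB$ for some stochastic $B$, and $R=(A_0Y)B$.

In the positive case, $A_0Y$ is positive. The columns of $B_0$ lie in the relative interior of $Q$, so $B$ can be chosen positive. Since $Q$ contains a positive vector, it spans the preimage of $E$ under $A_0$. Hence $A_0Y$ spans $E$. ∎

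**Proof of (a).** Let $(A_0,B_0)$ be a positive factorization with $H_0$ topics, and let $H\ge U(H_0)$. Choose $s$ minimizing $c_H(s)$ and put $t=H+\rho-s\ge\rho$. One of the following cases applies.

- If $s<\operatorname{rank}A_0$, Lemma A.4 gives a positive factorization with $\operatorname{rank}A=s$.
- If $t<\operatorname{rank}B_0$, the same lemma, applied after transposing and rescaling, gives one with $\operatorname{rank}B=t$.
- Otherwise $(A_0,B_0)$ has $\operatorname{rank}A_0\le s$ and $\operatorname{rank}B_0\le t$.

In each case, split topics until there are $H$ and apply Lemma A.2. With Lemma A.1 this gives $\lambda_H=\lambda_H^\circ$.

It remains to examine $\lambda_H^\circ$. Whenever the terms are defined,

$$c_{H+1}(s)=c_H(s)+M-s,\qquad c_{H+1}(H+1)=c_H(H)+N-\rho.\tag{8}$$

Hence $\lambda^\circ_{H+1}\ge\lambda_H^\circ$ for all $H\ge\rho$. Equality requires a minimizer $s$ of $c_{H+1}$ with $s=M$, or with $s=H+1$ and $N=\rho$. In both cases $2\lambda^\circ_{H+1}=(M-1)N$. The assertions about minimizers follow. ∎

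**The matrix of a polytope.** Let $Q$ be a polytope with $h$ facets. Because $Q$ is bounded, the non-negative affine functions defining its facets can be scaled to sum to one. They identify $Q$ with $\Delta_h\cap L$, where $L$ is a subspace of dimension $\rho=\dim Q+1$.

Let $R_Q$ be the matrix of vertices in these coordinates, that is, the normalized slack matrix. It is stochastic, has no zero row, and has column space $L$. In a factorization with $\operatorname{rank}A=\rho$ the topics lie in $Q$, so they include all its vertices. Conversely, the vertices themselves serve as topics. Thus

$$D_{R_Q}(H)=\rho\iff H\ge\#\{\text{vertices of }Q\}.\tag{9}$$

**Proof of (b).** Let $h\ge5$, and choose $Q$ with $h$ facets and $U=U(h)>h$ vertices. It is not a simplex, so $\rho\le h-1=M-1$.

The non-negative rank of $R_Q$ is at most $h$. If it were smaller, Lemma A.4 with $E=L$ would give a factorization with $\operatorname{rank}A=\rho$ and at most $U(h-1)<U$ topics, contrary to (9). So it equals $h$.

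Apply Lemma A.3 with $H_1=U$. By (9), for $h\le H<U$,

$$\lambda_H>\lambda_U=\lambda_U^\circ\ge\lambda_H^\circ.$$

Also $2\lambda_U<\rho N\le(M-1)N$. By (a), no $H>U$ is a minimizer. ∎

### A.5. Proof of part 3

**Upper bound.** If $\rho\le2$, the documents lie on a segment and $H_0\le2$. So $H_0\ge5$ implies $3\le\rho\le\min(M,N)$. Lemma A.1 and (8) give

$$2\lambda_H\ge c_\rho(\rho)=\rho(M+N-\rho)-N\ge2N+3M-9.$$

A ball of radius proportional to $\varepsilon$ around a positive factorization shows that $2\lambda_{H_0}\le\dim W_{H_0}$. Finally, since $M,N\ge H_0\ge5$,

$$\frac{H_0}2(2N+3M-9)-\dim W_{H_0}=N+\frac{H_0(M-7)}2\ge0.$$

**Lower bound.** Let $Q$ be the regular $g$-gon, so that $\rho=3$ and $M=g$. The non-negative rank $h$ of its slack matrix is at most $C\log g$ for an absolute constant $C$ [2, 8].

Take a factorization of $R_Q$ with $h$ topics and $\operatorname{rank}A=s=D_{R_Q}(h)$. The convex hull of the topics has dimension $s-1$. Each of its facets is determined by $s-1$ topics, so it has at most $\binom h{s-1}$ facets. Its intersection with $L$ contains $Q$ and lies in $\Delta_g\cap L=Q$. This intersection therefore has $g$ edges, and

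$$e^{h/C}\le g\le\binom h{s-1}\le\Big(\frac{eh}{s-1}\Big)^{s-1}.$$

Since $x\log(e/x)\to0$ as $x\to0$, it follows that $s-1\ge c'h$ for an absolute constant $c'>0$. Also $g\le2^h$, so $h\to\infty$ as $g\to\infty$.

Apply Lemma A.3 with $H_1=g$. It gives $2\lambda_h\ge c'hN$ and, by (9), $2\lambda_g<3N$. Hence $\lambda_h/\lambda_g\ge c'h/3$. This completes the proof of the Main Theorem. ∎

## Appendix B. Proof of Theorem 3.2

Put $U=U(H_0)$. Take $R=R_Q$ from part 2(b) and its perturbation $R_\eta$ from Lemma A.3. This matrix has $U$ columns and the following properties.

- It has a positive factorization with $H_0$ topics and no factorization with fewer.
- It has a positive factorization with $U$ topics and $\operatorname{rank}A=\rho$.
- Every factorization with fewer than $U$ topics has $\operatorname{rank}A\ge\rho+1$.

Form $P$ by appending $N-U$ convex combinations of these columns, chosen so that any $\rho$ of the appended columns are linearly independent. The three properties persist.

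The Dirichlet density is positive in the interior of $W_U$. The proof of Lemma A.2 therefore gives

$$V_U(\varepsilon)\gtrsim\varepsilon^{(\rho-1)N+(M-\rho)U}.\tag{10}$$

Now fix $H_0\le H<U$ and a factorization $(A^*,B^*)$ with $H$ topics. Call a document *good* if the topics that it uses with positive weight span dimension at least $\rho$. A set of topics spanning a smaller dimension has at most $\rho-1$ appended documents in its span. So at most $N_1=U+2^U\rho$ documents are not good.

For a good document $j$, choose $\rho$ linearly independent topics that it uses. Since $\operatorname{rank}A^*\ge\rho+1$, we can choose one further topic independent of these. Near $(A^*,B^*)$, the weights of the first $\rho$ topics are bounded below, so their Dirichlet factors are bounded.

Eliminate one of these $\rho$ weights using the sum constraint. Fix $A$ and the weights of all unchosen topics. The remaining $\rho$ weights determine column $j$ of $AB$ through an affine map whose linear part is injective, uniformly for $A$ near $A^*$. The condition $\|AB-P\|\le\varepsilon$ thus confines each of them to an interval of length $O(\varepsilon)$.

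Of these weights, $\rho-1$ have bounded density factors. The last has the factor $b^{\alpha-1}$, whose integral over such an interval is $O(\varepsilon^{\alpha'})$ with $\alpha'=\min(\alpha,1)$. The factors of the unchosen weights are integrable. Hence each good document contributes $O(\varepsilon^{\rho-1+\alpha'})$, uniformly in $A$.

Every other document contributes at most one, as does the integral over $A$. Covering the set of factorizations by finitely many such neighbourhoods gives

$$V_H(\varepsilon)\lesssim\varepsilon^{(\rho-1+\alpha')(N-N_1)}.\tag{11}$$

For $H<H_0$ this bound is trivial, since $V_H(\varepsilon)=0$ for small $\varepsilon$. The numbers $M$, $\rho$, $U$ and $N_1$ do not depend on $N$. For large $N$ the exponent in (11) therefore exceeds that in (10), and (3) completes the proof. ∎
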